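# Random States Invariant under a Group of Qubit Permutations Can Be Universal Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Haar random state of many qubits is useless for measurement-based quantum computation. Nakata and Murao asked whether imposing a symmetry, for instance a permutation symmetry, could make it useful. We show that it can. For every large $t$, we construct a group of permutations of polynomially many qubits such that, with probability doubly exponentially close to one, a Haar random invariant state can be turned into any $t$-qubit graph state by single-qubit measurements. The fidelity is at least $1-2^{-t}$, and the measurements do not depend on which state was drawn. The group is designed for this purpose and the polynomial has a large degree. We also show that the symmetries studied by Nakata and Murao cannot do this. For $n$ qubits with axial symmetry, full permutation symmetry, or any abelian group of permutations, single-qubit measurements on a random state typically yield square cluster states of side only $O(\log n)$.

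## I. Introduction

Almost every pure state of a large system is highly entangled [2], and entanglement is what allows single-qubit measurements on a cluster state to run any quantum algorithm [3]. Nevertheless, almost no state is a good resource for such a computation. Gross, Flammia and Eisert [4] and Bremner, Mora and Winter [5] showed that, for an efficient classical controller, local measurements on a Haar random state are essentially no better than coin flips.

Nakata and Murao [1] studied random states in the invariant subspace of a symmetry. They bounded the entanglement entropy under axial, permutation and translation symmetries, and found that symmetry can reduce it greatly. In their closing discussion they suggested that this reduction might turn a random state into a computational resource, naming permutation symmetry as a candidate. They also suggested that non-abelian symmetries might behave differently.

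For unrestricted symmetry groups the suggestion is true for an empty reason: the cluster state is the only state fixed by its own stabilizer group. The question has content when the symmetry merely *relabels the qubits*. The invariant subspace then contains every product state $|\psi\rangle^{\otimes n}$, and it is preserved by every collective rotation $u^{\otimes n}$.

Earlier work does not settle this case. Fully symmetric states have too little entanglement to be universal in the sense of Ref. [6], as discussed in Ref. [8]. Symmetry-protected phases do give computational resources [9, 10], but those results concern short-range entangled ground states with symmetries that act on the internal states of the sites. Maximally mixed qubits suffice for universal computation if one can repeatedly test pairs for exchange symmetry [11], but those tests are entangling measurements.

In this paper, we construct a group of qubit permutations whose Haar random invariant states are universal resources under single-qubit measurements alone (Theorem 3). To our knowledge, no such group was known. Universality is meant in the strong sense of approximate state preparation [6, 7]: the output is any prescribed graph state, on physical qubits. We also prove that this is impossible for the three symmetries of Ref. [1] on qubits, and for every abelian permutation group (Theorem 2).

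Section II fixes notation. Section III reduces questions about a random state to questions about the projector onto its subspace. Section IV proves the impossibility result, and Section V gives the construction. Section VI comments on feasibility, and Section VII concludes.

## II. Preliminaries

### A. Invariant subspaces and Haar random states

All systems consist of qubits. A permutation $g\in S_n$ acts on $(\mathbb C^2)^{\otimes n}$ by the unitary $U_g$ that permutes the tensor factors. For a subgroup $G\le S_n$ and a one-dimensional character $\chi$, let
$$\mathcal K_{G,\chi}=\{\,|\psi\rangle : U_g|\psi\rangle=\chi(g)|\psi\rangle\ \text{ for all } g\in G\,\}.$$
We write $\mathcal K_G$ when $\chi$ is trivial. For a nonzero subspace $\mathcal K$ with projector $\Pi_{\mathcal K}$ and dimension $D_{\mathcal K}$, put $\Omega_{\mathcal K}=\Pi_{\mathcal K}/D_{\mathcal K}$. A Haar random unit vector of $\mathcal K$ is denoted by $|\phi\rangle\sim\mathsf H_{\mathcal K}$.

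### B. Graph states and measurement protocols

The graph state $|F\rangle$ of a graph $F$ is obtained from a product of $|+\rangle$ states by applying a controlled-$Z$ gate to each edge. It is the unique state fixed by all the operators $X_v\prod_{u\sim v}Z_u$. The cluster state of side $L$ is the graph state of the $L\times L$ grid.

Let $F$ have $t$ vertices. A *protocol* for $F$ measures qubits one at a time, each in an orthonormal basis. The qubit and the basis may depend on earlier outcomes and on private random choices. The protocol either aborts, or outputs $t$ unmeasured qubits in some order and corrects them by single-qubit unitaries. Its *fidelity* $\mathrm{Fid}(\rho)$ on the input $\rho$ is the expected squared overlap of the output with $|F\rangle$, with an abort counted as zero.

We may assume that all qubits other than the outputs are measured. A deterministic protocol then has
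$$\mathrm{Fid}(\rho)=\sum_o\langle\xi_o|\rho|\xi_o\rangle ,\tag{1}$$
where $o$ runs over the non-aborting outcomes. The vectors $\xi_o$ are orthonormal, and each equals $|F\rangle\otimes|0\rangle^{\otimes(n-t)}$ up to single-qubit unitaries and a reordering of the qubits. Randomized protocols are mixtures of deterministic ones.

We use the following result of Walgate, Short, Hardy and Vedral [13], and recall its proof for qubits.

**Lemma 1.** *For orthogonal unit vectors $a,b$ of several qubits, there is an adaptive sequence of single-qubit measurements that acts on $\mathrm{span}\{a,b\}$ as a destructive measurement in the basis $\{a,b\}$.*

*Proof.* The partial trace of $|a\rangle\langle b|$ onto the first qubit is traceless. Its numerical range is convex, so its diagonal vanishes in some orthonormal basis. Measuring in that basis leaves two orthogonal, possibly zero, conditional vectors. Repeat this on each qubit. Every final product vector is then orthogonal to $a$ or to $b$. ∎

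## III. From a Random State to the Projector onto Its Subspace

The following theorem adapts the arguments of Refs. [4, 5] to a subspace.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for every nonzero subspace $\mathcal K$ of $n$ qubits and $|\phi\rangle\sim\mathsf H_{\mathcal K}$:*

1. *For each fixed protocol, $\mathrm{Prob}\big[\,|\mathrm{Fid}(\phi)-\mathrm{Fid}(\Omega_{\mathcal K})|>\delta\,\big]\le4e^{-cD_{\mathcal K}\delta^2}$.*
2. *With probability at least $1-2^{-n}$, all protocols for all graphs satisfy $\mathrm{Fid}(\phi)\le Cn^2\big(\mathrm{Fid}(\Omega_{\mathcal K})+2^{-n}\big)$.*

The second statement also covers protocols designed with full knowledge of $\phi$.

*Proof.* By Eq. (1), $\mathrm{Fid}(\phi)=\langle\phi|E|\phi\rangle$ with $0\le E\le I$. This function is 2-Lipschitz and has mean $\mathrm{Fid}(\Omega_{\mathcal K})$. The first statement is therefore Levy's lemma [2, Lemma III.1].

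For the second, let $\Xi$ be the set of all vectors that can occur in Eq. (1). There are $2^{O(n^2)}$ choices of graph and ordering, and $U(2)$ has a net of mesh $2^{-n}/n$ with $2^{O(n)}$ points. Hence $\Xi$ has a net of mesh $2^{-n}$ with $2^{O(n^2)}$ points.

Write $\Omega=\Omega_{\mathcal K}$ and $D=D_{\mathcal K}$. For fixed $\xi$ and $\kappa\ge2$, the overlap $|\langle\xi|\phi\rangle|^2$ exceeds $\kappa\langle\xi|\Omega|\xi\rangle$ with probability at most $e^{-\kappa/2}$. Indeed, this probability is zero if $\kappa\ge D$, and is at most $(1-\kappa/D)^{D-1}$ otherwise. For a suitable $\kappa=O(n^2)$, with probability at least $1-2^{-n}$ no point of the net exceeds this bound. Every $\xi\in\Xi$ then satisfies
$$|\langle\xi|\phi\rangle|\le\sqrt\kappa\,\|\Omega^{1/2}\xi\|+2\sqrt\kappa\,2^{-n},$$
and so $|\langle\xi|\phi\rangle|^2\le2\kappa\langle\xi|\Omega|\xi\rangle+8\kappa4^{-n}$. Summing over the at most $2^n$ terms of Eq. (1) completes the proof. ∎

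## IV. Random States with Axial, Full Permutation or Abelian Symmetry

**Theorem 2.** *Let $\mathcal K$ be one of the following subspaces of $n$ qubits:*

- *(a) a subspace with a fixed number of up-spins;*
- *(b) the fully symmetric subspace;*
- *(c) a nonzero $\mathcal K_{G,\chi}$ with $G\le S_n$ abelian.*

*With probability at least $1-2^{-n}$ over $|\phi\rangle\sim\mathsf H_{\mathcal K}$, every protocol for a cluster state of side $L\ge2$ has*
$$\mathrm{Fid}(\phi)\le C'n^3\,2^{-L/96},$$
*where $C'$ is an absolute constant.*

Constant fidelity thus requires $L=O(\log n)$. Case (c) includes every momentum sector of a ring of any length.

*Proof.* We first show that $\Omega_{\mathcal K}$ is a mixture of states $\bigotimes_j\omega_j$, taken over a partition of the qubits into parts of sizes $b_j$, with
$$\omega_j\le4b_j\,\frac{I}{2^{b_j}}.\tag{2}$$
In cases (a) and (b), $\Omega_{\mathcal K}$ is fully separable, so the parts can be single qubits.

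In case (c), let the parts be the orbits of $G$. On an orbit of size $b$, the group induces a transitive abelian group. That group has order $b$, and each of its nonidentity elements has at most $b/2$ cycles. By the character formula, each of its eigenspaces has dimension at least
$$\frac{2^b-(b-1)2^{b/2}}{b}\ge\frac{2^b}{4b}.$$
Since $\mathcal K$ is an orthogonal sum of tensor products of such eigenspaces, Eq. (2) follows.

Next let $t=L^2$, and call a cut of the grid *balanced* if each side has at least $t/3$ vertices. A balanced cut is crossed by at least $L/3$ edges. If each side contains a full row, every column contains a crossing edge. Otherwise one side contains no full row, and each of the at least $L/3$ rows that it meets contains a crossing edge.

Since degrees are at most four, we can greedily select at least $L/96$ crossing edges that form an induced matching. The adjacency matrix of the cut then has rank $k\ge L/96$ over $\mathbb F_2$. The squared Schmidt coefficients of a graph state across a cut of rank $k$ all equal $2^{-k}$ [14]. So a state that is a product across a balanced cut has fidelity at most $2^{-L/96}$ with the cluster state.

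Now run a deterministic protocol on $\bigotimes_j\omega_j$, and split its outcomes into two classes.

Suppose that no part contains more than $2t/3$ of the output qubits. The parts can then be grouped to give a balanced cut, and the conditional output is a product across it. These outcomes contribute at most $2^{-L/96}$ to Eq. (1).

Suppose instead that part $j$ contains more than $2t/3$ outputs. By Eq. (2), we may replace $\omega_j$ by the maximally mixed state at the cost of a factor $4b_j$. Those outputs are then maximally mixed and independent of the rest, so their outcomes contribute at most $4b_j2^{-2t/3}$.

Hence $\mathrm{Fid}(\Omega_{\mathcal K})\le2^{-L/96}+4n2^{-2t/3}$, and Theorem 1(2) gives the claim. ∎

## V. Random States with a Non-Abelian Permutation Symmetry

**Theorem 3.** *For every sufficiently large $t$, there are $n=O(t^{181})$ and a group $G\le S_n$ with the following properties.*

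1. *For every graph $F$ on $t$ vertices, there is a protocol with $\mathrm{Fid}(\Omega_{\mathcal K_G})\ge1-2^{-t-1}$. It uses a fixed finite set of measurement bases and single-qubit Clifford corrections. It is controlled by a randomized polynomial-time algorithm whose only inputs are $F$ and the outcomes.*
2. *With probability at least $1-\exp(-2^t)$ over $|\phi\rangle\sim\mathsf H_{\mathcal K_G}$, these protocols have $\mathrm{Fid}(\phi)\ge1-2^{-t}$ for all $F$ simultaneously.*

The idea is as follows. The dihedral group of order eight acts in its two-dimensional representation as the group generated by $X$ and $Z$. We can therefore write the stabilizers of a graph state as permutations. Two difficulties remain. Single-qubit measurements cannot in general reveal how a permutation acts on a state. Moreover, the sectors in which the permutations commute can be exponentially larger than the sector that holds the graph state.

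We resolve both with a *cell* of $N$ symmetrized blocks. A cell holds a qubit with probability only polynomially small in $N$, while its content can be read with exponentially small error. Using many cells per vertex then balances the sectors. The qubit is stored in states of total spin zero, as in decoherence-free encodings [12].

### A. Pairs and rings

A *pair* of qubits decomposes into the triplet space $T$ and the singlet $\sigma=(|01\rangle-|10\rangle)/\sqrt2$. Measure both qubits in the eigenbasis of the same Pauli operator $a\in\{X,Y,Z\}$, and let $\mu\in\{0,\pm1\}$ be half the sum of the results. On $\sigma$ we always get $\mu=0$. On $T$, the observable $\mu$ is the spin-one component $J_a$, and
$$J_a^2=I-|\tau_a\rangle\langle\tau_a|,$$
where $\tau_X,\tau_Y,\tau_Z$ form an orthonormal basis of $T$ and $\tau_Z=(|01\rangle+|10\rangle)/\sqrt2$.

A *ring* consists of four qubits labelled by $\mathbb Z_4$, with the rotation $r:j\mapsto j+1$ and the reflection $s:j\mapsto-j$. View it as the two pairs $(0,2)$ and $(1,3)$. Then
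$$U_r(\alpha\otimes\beta)=(\mathrm{swap}\,\beta)\otimes\alpha,\qquad U_s=I\otimes\mathrm{swap}.$$
The eigenspaces $V_q$ of $U_r$, with eigenvalues $i^q$, are therefore
$$V_0=\mathrm{Sym}^2T,\qquad V_2=\Lambda^2T\oplus\mathbb C(\sigma\otimes\sigma),\qquad V_1\oplus V_3=(T\otimes\sigma)\oplus(\sigma\otimes T).$$

Identify the last space with $T\otimes\mathbb C^2$, so that $\tau\otimes|0\rangle$ stands for $\tau\otimes\sigma$ and $\tau\otimes|1\rangle$ stands for $\sigma\otimes\tau$. On it, $U_r=I\otimes iY$ and $U_s=-I\otimes Z$. Thus $V_{\pm1}=T\otimes|{\pm i}\rangle$, where $|{\pm i}\rangle$ are the eigenvectors of $Y$. The dimensions of $V_0,V_1,V_2,V_3$ are $6,3,4,3$.

**Lemma 2.** *Measure all four qubits of a ring in the same uniformly random Pauli basis, and let $\mu_1,\mu_2$ be the results for the two pairs.*

1. *On $V_0$, $U_s=I$. On $V_2$, $U_s$ coincides with the observable that is $-1$ when $\mu_1=\mu_2=0$ and $+1$ otherwise.*
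2. *The statistic $f=(3\mu_1^2\mu_2^2+\mu_1\mu_2)/2\in\{0,1,2\}$ has mean at least $2/3$ in every state on $V_0$, and at most $1/3$ in every state on $V_2$.*

*Proof.* The operator $U_s$ equals $+1$ on $T\otimes T$ and $-1$ on $\sigma\otimes\sigma$. The projector for $\mu_1=\mu_2=0$ is $(|\tau_a\rangle\langle\tau_a|+|\sigma\rangle\langle\sigma|)^{\otimes2}$. It annihilates $\Lambda^2T$ and fixes $\sigma\otimes\sigma$, which proves the first statement.

The observable $f$ annihilates $\sigma\otimes\sigma$. On $T\otimes T$, its sum over the three bases is
$$\tfrac32(I+\Delta)+\tfrac12\sum_aJ_a\otimes J_a,\qquad\Delta=\sum_a|\tau_a\tau_a\rangle\langle\tau_a\tau_a|.$$
The operator $\sum_aJ_a\otimes J_a$ equals $1,-1,-2$ on total spin $2,1,0$. The projector $\Delta$ annihilates the spin-one space $\Lambda^2T$ and fixes the spin-zero vector. The sum above is therefore at least $2I$ on $\mathrm{Sym}^2T$ and equals $I$ on $\Lambda^2T$. Dividing by three gives the second statement. ∎

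### B. Cells

A *block* consists of three rings and one further pair, called its *flag*. A *cell* consists of $N$ blocks, and so has $14N$ qubits. Let
$$\Gamma=\big((\mathbb Z_4\wr S_3)\times S_2\big)\wr S_N$$
be generated by the four kinds of permutations below. Define a character $\chi$ of $\Gamma$ by the values shown.

| Generator | Value of $\chi$ |
|---|---|
| rotation $r$ of one ring | $i$ |
| exchange of two rings in one block | $-1$ |
| swap of the two qubits of one flag | $-1$ |
| exchange of two blocks | $+1$ |

Let $\Gamma_0=\ker\chi$. Its invariant subspace is $\mathcal C=\bigoplus_{q\in\mathbb Z_4}\mathcal C_q$, where $\mathcal C_q$ is the eigenspace of $\Gamma$ with character $\chi^q$. Explicitly,
$$\mathcal C_q=\mathrm{Sym}^N\big(\mathrm{Sym}^3V_q\otimes T\big)\quad(q=0,2),\qquad\mathcal C_{\pm1}=\mathrm{Sym}^N\big(\Lambda^3V_{\pm1}\otimes\sigma\big).$$

Since $V_{\pm1}$ is three-dimensional, $\Lambda^3V_{\pm1}$ is spanned by the single vector
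$$e_\pm=\varepsilon\otimes|{\pm i}\rangle^{\otimes3},$$
where $\varepsilon$ is the antisymmetric unit vector of $T^{\otimes3}$. Thus $\mathcal C_{\rm odd}=\mathcal C_1\oplus\mathcal C_3$ is a single qubit. Its basis is $e_\pm^{\otimes N}$, and all its flags are singlets. The fraction of $\mathcal C$ that it occupies is
$$w=\frac2{\dim\mathcal C},\qquad\dim\mathcal C=\binom{N+167}{167}+\binom{N+59}{59}+2.\tag{3}$$

Let $x$ be the permutation that reflects all $3N$ rings, and let $\varrho$ rotate the first ring by one step. Put $y=\varrho x$ and $z=\varrho^2$. The involutions $x$ and $y$ generate a dihedral group of order eight, whose center is generated by their commutator $z$. Conjugation by $x$ preserves $\Gamma$ and replaces $\chi$ by $\bar\chi$. Hence $x$ and $y$ normalize $\Gamma_0$ and act on $\mathcal C$. From now on we use the same letters for permutations and their unitaries.

On $\mathcal C_q$ we have $\varrho=i^q$. So $\mathcal C$ splits into four invariant *label spaces*:

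- On $\mathcal C_0$, we have $x=y=1$ by Lemma 2(1).
- On the two eigenspaces of $x$ in $\mathcal C_2$, we have $x=-y=\pm1$.
- On $\mathcal C_{\rm odd}$, we have $z=-1$. The operators $x$, $y$ and $ixy$ are, up to sign, the three Pauli operators in the basis $e_\pm^{\otimes N}$.

We call the first three labels *even* and the last one *odd*.

**Lemma 3.** *Single-qubit measurements from a fixed finite set of bases can do the following.*

1. *Determine the label of a cell supported in one label space, with error probability at most $2e^{-N/24}$. An odd label is always recognized, and the qubit is not disturbed.*
2. *Measure $x$, $y$ or $ixy$ on the qubit of an odd cell.*
3. *Move the qubit of an odd cell to one physical qubit, up to a known Clifford gate. Success is heralded and has probability $1/3$, whatever the state of the qubit.*

*Proof.* (1) Measure each flag in a random Pauli basis. If all flags give $\mu=0$, declare the cell odd. An odd cell always passes this test, and its rings are untouched. In an even cell the flags are triplets. Because $\frac13\sum_a|\tau_a\rangle\langle\tau_a|=\frac13I$ on $T$, such a cell passes with probability $3^{-N}$.

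If the test fails, measure every ring as in Lemma 2, with independent bases. Declare $q=0$ if the average of $f$ exceeds $1/2$, and $q=2$ otherwise. Conditioned on all earlier outcomes, each ring is still supported in $V_q$. By Lemma 2(2) and the Azuma–Hoeffding inequality, the decision is wrong with probability at most $\exp(-2\cdot3N\cdot6^{-2}/4)=e^{-N/24}$. When $q=2$, Lemma 2(1) shows that the same outcomes give the eigenvalue of $x$, as a product of one sign per ring.

(2) Use Lemma 1 to measure the rings of each of $N-1$ blocks in the basis $(e_+\pm e_-)/\sqrt2$. Up to a common factor, this maps $e_\pm^{\otimes N}$ to $(\pm1)^ke_\pm$, where $k$ is the number of minus outcomes. Then apply Lemma 1 to the last block in the required Pauli basis. Only three fixed measurement trees on twelve qubits are needed.

(3) Reduce to one block as in (2), and measure its first two rings in the $Z$ basis. Declare success if one of these rings has a pair reading $00$ and the other has a pair reading $11$.

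Such a reading projects the factor $T$ of its ring onto $|00\rangle$ or $|11\rangle$. It projects the factor $\mathbb C^2$ onto $|0\rangle$ or $|1\rangle$, according to which pair gave the reading. Now $\varepsilon$ is the antisymmetrized product of $|00\rangle$, $\tau_Z$ and $|11\rangle$. Success therefore has probability $2/6$ for every state of the qubit. Up to a common factor and a known relative sign, it maps $e_\pm$ to the state $\tau_Z\otimes|{\pm i}\rangle$ of the third ring.

The qubit now lies in the span of $\tau_Z\otimes\sigma$ and $\sigma\otimes\tau_Z$. Measuring the first pair in the $Z$ basis maps these vectors to $\sigma/\sqrt2$ and $\pm\tau_Z/\sqrt2$. Measuring one more qubit in the $X$ basis maps $\sigma$ and $\tau_Z$ to the two $X$ eigenstates of the last qubit, with equal amplitudes up to known signs. ∎

### C. The group

Put $M=t^3$ and $N=R=124t$. Let $\Sigma$ be the complete graph on $M$ vertices with every edge subdivided once. Call its original vertices *hubs* and its subdividing vertices *links*. It has $m=M(M+1)/2$ vertices. Give each vertex $v$ its own $\ell_v$ cells, where
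$$\ell_v=\Big\lceil\frac{\ln M}{2w}\Big\rceil\ \text{ for a hub},\qquad\ell_v=\Big\lceil\frac{2m}{w}\Big\rceil\ \text{ for a link}.\tag{4}$$

Let $x_v,y_v,z_v$ apply $x,y,z$ to all cells of $v$ at once, and define the permutations
$$g_v=x_v\prod_{u\sim v}y_u.$$
Let $G_1$ be generated by all the $g_v$ together with a copy of $\Gamma_0$ on each cell. We call this system a *module*. The group of Theorem 3 is $G=G_1^R$, acting on $R$ disjoint modules. By Eqs. (3) and (4), the total number of qubits is
$$n=O(R\cdot m^2N^{167}\cdot N)=O(t^{181}).$$

The space $\mathcal K_{G_1}$ consists of the vectors in the tensor product of the cell spaces $\mathcal C$ that are fixed by every $g_v$. Each $g_v$ preserves the label of every cell. So $\Omega_{\mathcal K_{G_1}}$ is a classical mixture over patterns of labels. Given a pattern, $g_v$ acts by known signs on the even cells. These cells are therefore maximally mixed on their label spaces and independent of the odd cells.

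Let $k_v$ be the number of odd cells of $v$, so that $z_v=(-1)^{k_v}$. Let $\mathcal O$ be the event that every $k_v$ is odd.

**Lemma 4.** *In the state $\Omega_{\mathcal K_{G_1}}$ the following hold.*

1. *Given a pattern in $\mathcal O$, the operators $\bar X_v=x_v$ and $\bar Z_v=y_v$ define a logical qubit at each vertex. These qubits are in the graph state $|\Sigma\rangle$.*
2. *Given $\mathcal O$, the $k_v$ are independent. Each is binomial with parameters $(\ell_v,w)$, conditioned to be odd.*
3. *$\mathrm{Prob}[\mathcal O]\ge1/31$, and $\dim\mathcal K_{G_1}\ge2^m$.*

*Proof.* When $k_v$ is odd, $x_v$ and $y_v$ are anticommuting Hermitian involutions. The $g_v$ are then exactly the stabilizer generators of $|\Sigma\rangle$, which proves (1). For every pattern in $\mathcal O$, they fix the same fraction $2^{-m}$ of the product of the label spaces. This proves (2).

For (3), note that $g_u$ and $g_v$ have commutator $z_uz_v$ if $u\sim v$, and commute otherwise. Since $\Sigma$ is connected, all the $z_v$ agree on invariant vectors. Put $P_\pm=\prod_v(I\pm z_v)/2$. On the range of either projector the $g_v$ commute, so
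$$\Pi_{\mathcal K_{G_1}}=2^{-m}(P_++P_-)\sum_Sg_S,\qquad g_S=\prod_{v\in S}g_v,$$
where $S$ runs over all sets of vertices.

Let $\langle\cdot\rangle$ be the normalized trace on the product of the cell spaces. Put $\beta_v=\langle z_v\rangle=(1-2w)^{\ell_v}$. Then
$$\langle P_\pm\rangle=\prod_v\frac{1\pm\beta_v}2,\qquad\langle P_-\Pi_{\mathcal K_{G_1}}\rangle=2^{-m}\langle P_-\rangle.$$

To bound the other sector, write $g_S=\prod_vh_v$, with $h_v$ in the dihedral group at $v$. Then
$$\langle P_+g_S\rangle=\prod_v\big\langle h_v(I+z_v)/2\big\rangle,$$
and each factor has modulus at most $(1+\beta_v)/2$. A noncentral element of the dihedral group is traceless on $\mathcal C_{\rm odd}$, so its normalized trace on one cell has modulus at most $1-w$. If $v$ is a link and $h_v$ is noncentral, the factor at $v$ therefore has modulus at most
$$(1-w)^{\ell_v}\le e^{-2m}\le2e^{-2m}\,\frac{1+\beta_v}2.$$

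Such a link exists unless $S$ is empty or is the set of all hubs. If $S$ contains a link, that link will do. Otherwise take the link between a hub in $S$ and a hub outside $S$. Hence
$$\langle P_+\Pi_{\mathcal K_{G_1}}\rangle\le2^{-m}\big(2+2^{m+1}e^{-2m}\big)\langle P_+\rangle\le3\cdot2^{-m}\langle P_+\rangle.$$

By Eq. (4), $\beta_v\le1/M$ for hubs and $\beta_v\le e^{-4m}$ for links. So $\sum_v\beta_v\le1.02$. Since $(1+\beta)/(1-\beta)\le9^\beta$ on $[0,1/2]$, we get $\langle P_+\rangle\le10\langle P_-\rangle$. The sector $P_+$ is thus at most 30 times as large as the sector $P_-$, and $\mathrm{Prob}[\mathcal O]\ge1/31$.

Finally, $\langle P_-\rangle\ge4^{-m}$, so the sector $P_-$ alone has dimension at least $8^{-m}(\dim\mathcal C)^m\ge2^m$. ∎

### D. The protocol

*Proof of Theorem 3.* The input $\Omega_{\mathcal K_G}$ is a product over the $R$ modules. We treat them one after another until one succeeds, and abort if none does. On each module we proceed in three steps.

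**Step 1.** Read the label of every cell, using Lemma 3(1). Abandon the module unless $\mathcal O$ holds.

**Step 2.** At every hub with $k_v=1$, the logical qubit is the qubit of the single odd cell, up to a known Pauli operator. Try to move it to a physical qubit, using Lemma 3(3). Abandon the module if fewer than $t$ attempts succeed. Otherwise identify $t$ successful hubs with the vertices of $F$.

**Step 3.** Measure each link in the basis of $\bar Y_v=i\bar X_v\bar Z_v$ if it joins two chosen hubs that are adjacent in $F$. Measure every other link in the basis of $\bar Z_v$.

Assume for the moment that all labels are read correctly.

We first check that Step 3 can be carried out. Up to signs known from Step 1, $\bar Z_v$ and $\bar Y_v$ are the products of $y$ and of $ixy$ over the odd cells of $v$. Each factor can be measured by Lemma 3(2). A product of an even number of these factors commutes with both $\bar X_v$ and $\bar Z_v$. The extra information obtained therefore concerns only the subsystem complementary to the logical qubit.

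The effect of Step 3 follows from the standard measurement rules for graph states [14]. Measuring the link between hubs $a$ and $b$ in the $Z$ basis removes it and applies $I$ or $Z_aZ_b$. Measuring it in the $Y$ basis removes it and applies $(I\mp iZ_aZ_b)/\sqrt2$. This is a controlled-$Z$ gate, up to known powers of $\sqrt Z$ on $a$ and $b$.

These measurements commute with Step 2, and they disconnect every unchosen hub. Failed attempts in Step 2 are therefore harmless. The $t$ chosen physical qubits end in $|F\rangle$, up to known single-qubit Clifford gates.

We next bound the probability that a module succeeds. By Lemma 4(2), given $\mathcal O$, the hubs have $k_v=1$ independently, each with probability at least
$$2\ell_vw(1-w)^{\ell_v-1}\ge(\ln M)\,M^{-2/3}.$$
Here we used Eq. (4) and the bound $(1-w)^{1/w}\ge e^{-4/3}$ for $w\le1/4$. The number of successful attempts in Step 2 is thus binomial, with mean at least
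$$\tfrac13M^{1/3}\ln M=t\ln t.$$
For large $t$, Chebyshev's inequality shows that it is at least $t$ with probability at least $1/2$. With Lemma 4(3), each module succeeds with probability at least $1/62$. All modules fail with probability at most $(61/62)^R\le e^{-2t}$.

There are $O(t^{180})$ cells, so some label is misread with probability $O(t^{180}e^{-5t})$. For large $t$, the two error probabilities sum to at most $2^{-t-1}$. The control consists of sampling bases, counting outcomes, consulting three fixed measurement trees, and tracking Clifford gates. This proves the first statement.

By Lemma 4(3), $D_{\mathcal K_G}\ge2^m\ge2^{t^3}$. Apply Theorem 1(1) with $\delta=2^{-t-1}$, and take a union bound over the at most $2^{t^2}$ graphs. The second statement fails with probability at most
$$4\cdot2^{t^2}\exp\big(-c\,2^{t^3-2t-2}\big),$$
which is less than $\exp(-2^t)$ for large $t$. ∎

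The choice of $\ell_v$ for the hubs relies on a gap between two scales. If a hub has on average $\nu$ odd cells, the parity bias $\beta_v$ that favours the commuting sector is about $e^{-2\nu}$. The probability of exactly one odd cell is about $\nu e^{-\nu}$. At $\nu=\frac12\ln M$, the total bias of all hubs is bounded, while about $\sqrt M\ln M$ hubs still carry a bare qubit.

## VI. Is Haar Randomness Needed?

A Haar random state cannot be prepared efficiently, and Ref. [1] asks how much of its behaviour survives in weaker ensembles. Here only the first moment matters.

Fix $F$, and take any ensemble with average $\Omega_{\mathcal K_G}$. By Theorem 3(1) and Markov's inequality, a state from that ensemble has fidelity at least $1-2^{-t/2}$, except with probability at most $2^{-t/2}$. In particular, all but an exponentially small fraction of the vectors in *any* orthonormal basis of $\mathcal K_G$ are good resources for $F$. One example is the basis of uniform superpositions over the $G$-orbits of bit strings. Another is the basis of energy eigenstates, in the invariant sector, of any Hamiltonian that commutes with $G$.

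The construction is not a practical proposal. We have not optimized the exponent 181, and the group is not the symmetry group of a familiar lattice model.

## VII. Summary and Discussions

We have shown that a symmetry which only permutes qubits can turn a Haar random state into a universal resource for measurement-based computation, with polynomial overhead. This confirms the suggestion of Nakata and Murao for a suitable non-abelian group. We have also shown that, on qubits, their three symmetries and all abelian permutation groups typically allow only cluster states of logarithmic side.

Theorem 2 concerns the preparation of cluster states. It makes no claim about schemes that compute without preparing them, such as those of Ref. [15]. Theorems 2 and 3 also do not classify all permutation groups.

Several questions remain. Our group contains large symmetric groups, which make the odd sector of a cell polynomially rare instead of exponentially rare. We do not know whether a solvable group could work. The cell also uses a property special to qubits, namely that the reflection of a four-site ring fixes every rotation-invariant state. Larger local dimensions would need a different cell. Finally, the smallest possible overhead $n$ as a function of $t$ is open.

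## References

1. Y. Nakata and M. Murao, *Generic entanglement entropy for quantum states with symmetry*, arXiv:1409.5284.
2. P. Hayden, D. W. Leung and A. Winter, Commun. Math. Phys. **265**, 95 (2006).
3. R. Raussendorf and H. J. Briegel, Phys. Rev. Lett. **86**, 5188 (2001).
4. D. Gross, S. T. Flammia and J. Eisert, Phys. Rev. Lett. **102**, 190501 (2009).
5. M. J. Bremner, C. Mora and A. Winter, Phys. Rev. Lett. **102**, 190502 (2009).
6. M. Van den Nest, A. Miyake, W. Dür and H. J. Briegel, Phys. Rev. Lett. **97**, 150504 (2006).
7. C. E. Mora, M. Piani, A. Miyake, M. Van den Nest, W. Dür and H. J. Briegel, Phys. Rev. A **81**, 042315 (2010).
8. M. Aulbach, D. Markham and M. Murao, *Geometric entanglement of symmetric states and the Majorana representation*, arXiv:1010.4777.
9. D. V. Else, I. Schwarz, S. D. Bartlett and A. C. Doherty, *Symmetry-protected phases for measurement-based quantum computation*, arXiv:1201.4877.
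10. R. Raussendorf, C. Okay, D.-S. Wang, D. T. Stephen and H. Poulsen Nautrup, Phys. Rev. Lett. **122**, 090501 (2019).
11. T. Rudolph and S. S. Virmani, Nat. Commun. **14**, 7800 (2023).
12. J. Kempe, D. Bacon, D. A. Lidar and K. B. Whaley, Phys. Rev. A **63**, 042307 (2001).
13. J. Walgate, A. J. Short, L. Hardy and V. Vedral, Phys. Rev. Lett. **85**, 4972 (2000).
14. M. Hein, J. Eisert and H. J. Briegel, Phys. Rev. A **69**, 062311 (2004).
15. D. Gross and J. Eisert, Phys. Rev. Lett. **98**, 220503 (2007).
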